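\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Two Integrating Factors Solve a Linear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Few networks of finite width have training dynamics that can be solved from an arbitrary initialization. Xu and Ziyin found one: on one-dimensional data, the gradient flow of a two-layer network with power activation reduces to a scalar equation, and for the linear activation it has a closed form. We give a simpler proof of both statements. One pair of exponential identities replaces the conservation laws of the original argument. For the linear network, we split the common exponential into a ratio of two integrating factors. These obey a $2\times2$ linear system with constant coefficients, and the closed form is its eigenvector expansion. No nonlinear differential equation is solved and no integral is evaluated. The same argument covers the degenerate initializations and gives the loss curve.
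\end{abstract}

\section{Introduction}
A network is in the kernel regime when its neural tangent kernel stays fixed during training \citep{jacot}, and it learns features when the kernel moves. \citet{xu} described the passage between these regimes at finite width, using a two-layer network trained on inputs that lie on a line. Their learning mechanisms and phase diagrams rest on their Theorem~1. Its first part reduces the gradient flow to one dimension for every power activation. Its second part solves the flow for the linear activation.

The original proof works by elimination. It derives several conservation laws, uses them to express all weights through a single coordinate, integrates the resulting nonlinear equation by partial fractions, and inverts the answer. Yet the final formula is a ratio of two combinations of exponentials, which suggests that a linear system lies behind it. We obtain that system directly from the flow. The contributions are as follows.
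\begin{itemize}
\item We prove both parts of the theorem, for any width, input dimension and pair of learning rates, starting from the fact that $\dot v=h(t)v$ implies $v(t)=v(0)\exp\int_0^t h$.
\item For the linear network, we exhibit two positive functions of the trajectory that evolve linearly. Their ratio gives the weights and their product gives the loss.
\item We obtain one formula for all initializations of the linear network, including those at which the original formula is undefined.
\end{itemize}
Section~\ref{sec:related} reviews earlier work and identifies the ideas we borrow. Section~\ref{sec:model} states the theorem, explains the main step and compares the two proofs. The full proofs are in Appendix~\ref{app:theory}.

\section{Related Work}\label{sec:related}
\textbf{Linear networks}. \citet{saxe} solved the flow for initializations that decouple into scalar modes, and \citet{kunin} solved it for one hidden neuron with whitened inputs. The closed forms for wide networks in \citet{fukumizu}, \citet{tarmoun} and \citet{braun} require a spectral initialization or an imbalance between the layers that is a multiple of the identity; see \citet{martin} for a recent account. With scalar input and output and equal learning rates, either condition makes the two weight vectors parallel. A system of the present form with one factor started at zero appears in \citet[Appendix~A.1]{gerbelot}, and \citet{beneventano} study the model at finite step size. The only proof of the full theorem that we know of is that of \citet{xu}. The coordinates $p_i,q_i$, the equation for $\dot p_i$, and the use of $F_i$ to integrate it are theirs.

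\medskip\noindent
\textbf{Integrating factors and Riccati equations}. Writing weights as exponentials of an integrated residual is standard in the study of implicit bias \citep{gunasekar,woodworth}, and \citet{li} develop the general theory behind it. It is classical that a Riccati equation is solved by a ratio of solutions of a linear system \citep{reid}; \citet{min} apply this to symmetric matrix factorization. Treating an unknown as a logarithmic derivative is also classical, both there and in integrable systems \citep{hirota}. We claim none of these devices, and we use no theorem from these works. Our step is to define the numerator and denominator from the weights themselves, so that the Riccati equation never has to be derived.

\section{A Model That Solves Linearly}\label{sec:model}
\subsection{Setting and Statement}
The network has width $d$, activation exponent $\beta>0$ and output scale $\gamma\neq0$:
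\[
f(x)=\gamma\sum_{i=1}^d u_i\,(w_i\cdot x)^\beta,\qquad u_i\in\mathbb R,\quad w_i\in\mathbb R^{d_0}.
\]
The training loss is $\tilde L=\E[(f(\tilde x)-\tilde y)^2]$, where $\E$ is the mean over the training set. Inputs on a line act as a single example.

\begin{proposition}[\citealp{xu}]\label{prop:data}
Suppose that $\tilde x=\sigma n$ for a fixed unit vector $n$ and a scalar $\sigma$ with $\mu:=\E[\sigma^{2\beta}]>0$, where $\sigma\ge0$ if $\beta$ is not an integer. Put $x=\mu^{1/(2\beta)}n$ and $y=\E[\sigma^\beta\tilde y]/\sqrt\mu$. Then $\tilde L$ differs by a constant from
\[
L=r^2,\qquad r:=f(x)-y.
\]
\end{proposition}

We therefore fix $x\ne0$ and $y\in\mathbb R$, write $\rho:=\|x\|$ and $z_i:=w_i\cdot x$, and study
\begin{equation}\label{eq:flow}
\dot u_i=-\eta_u\,\partial_{u_i}L,\qquad \dot w_i=-\eta_w\nabla_{w_i}L,\qquad \eta_u,\eta_w>0.
\end{equation}
For integer $\beta$, the initial weights are arbitrary and the flow exists for all $t\geq0$.\footnote{The vector field is polynomial, and $\dot L=-\sum_i(\dot u_i^2/\eta_u+\|\dot w_i\|^2/\eta_w)$. By Cauchy--Schwarz, the weights travel a distance at most $(t\max(\eta_u,\eta_w)L(0))^{1/2}$ by time $t$, so they cannot blow up.} For other $\beta$, we work in the region where all $z_i>0$, so that the powers are defined and smooth, and our statements hold as long as the flow stays there.

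\begin{theorem}[\citealp{xu}, Theorem~1]\label{thm:main}
Define
\[
p_i:=\frac{\sqrt{\eta_u}\,z_i+\sqrt{\beta\eta_w}\,\rho u_i}{2\rho},\qquad
q_i:=\frac{\sqrt{\eta_u}\,z_i-\sqrt{\beta\eta_w}\,\rho u_i}{2\rho}.
\]
Along the flow \eqref{eq:flow}, these coordinates determine the weights:
\begin{equation}\label{eq:weights}
u_i(t)=\frac{p_i(t)-q_i(t)}{\sqrt{\beta\eta_w}},\qquad
w_i(t)=w_i(0)+\frac{p_i(t)+q_i(t)-p_i(0)-q_i(0)}{\sqrt{\eta_u}\,\rho}\,x.
\end{equation}

1. \textbf{(Reduction to One Dimension)} Put $c_i:=p_i(0)q_i(0)$ and $k:=2\gamma\rho^\beta(\beta\eta_u^{2-\beta}\eta_w)^{1/2}$. Suppose for every $i$ that $p_i(0)\neq0$ and, if $\beta\ne1$, that $z_i(0)\neq0$. Let $I_i$ be the largest interval around $p_i(0)$ on which $s\ne0$ and, if $\beta\neq1$, $s+c_i/s\neq0$. On $I_i$, choose an antiderivative
\[
F_i(s):=\int\frac{ds}{s\,(s+c_i/s)^{\beta-1}}.
\]
Then $F_i$ is invertible, $\Delta_i(t):=F_i(p_i(t))$ is well defined, and for all $i,j$,
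\begin{equation}\label{eq:slave}
p_j(t)=F_j^{-1}\big(\Delta_i(t)-\Delta_i(0)+\Delta_j(0)\big),\qquad q_j(t)=c_j/p_j(t).
\end{equation}
With \eqref{eq:slave} substituted, $\Delta_i$ is the unique solution, starting from $F_i(p_i(0))$, of the scalar equation
\begin{equation}\label{eq:ode}
\dot\Delta_i=-k\Bigg(\frac{\gamma\rho^\beta}{(\beta\eta_u^\beta\eta_w)^{1/2}}\sum_{j=1}^d\Big(p_j-\frac{c_j}{p_j}\Big)\Big(p_j+\frac{c_j}{p_j}\Big)^\beta-y\Bigg).
\end{equation}

2. \textbf{(Closed Form for the Linear Network)} Let $\beta=1$. Put $P:=\frac1d\sum_jp_j(0)^2$, $Q:=\frac1d\sum_jq_j(0)^2$, and
\[
a:=\gamma^2\rho^2dP,\qquad b:=\gamma^2\rho^2dQ,\qquad m:=\sqrt{\eta_u\eta_w}\,\gamma\rho y,\qquad t_c:=(m^2+4ab)^{-1/2}\in(0,\infty].
\]
For every initialization, $p_i(t)=p_i(0)\,\alpha(t)^{1/2}$ and $q_i(t)=q_i(0)\,\alpha(t)^{-1/2}$, where
\begin{equation}\label{eq:uniform}
\alpha(t)=\frac{1+(2b+m)\tau(t)}{1+(2a-m)\tau(t)}>0,\qquad \tau(t):=t_c\tanh(2t/t_c),
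\end{equation}
with $\tau(t):=2t$ if $t_c=\infty$. If $P\ne0$ and $t_c<\infty$, then also
\begin{equation}\label{eq:closed}
\alpha(t)=\frac{\alpha_++\xi(t)\alpha_-}{1-\xi(t)},\qquad
\xi(t):=\frac{1-\alpha_+}{1+\alpha_-}\,e^{-4t/t_c},\qquad
\alpha_\pm:=\frac{t_c^{-1}\pm m}{2a}.
\end{equation}
\end{theorem}

\begin{remark}
The statement corrects four misprints in the original, listed in Appendix~\ref{app:misprints}, and adds \eqref{eq:uniform}. It loses no generality. The hypothesis of Part~1 says only that the integrand of $F_i$ is defined at $p_i(0)$, which the original assumes tacitly, and Proposition~\ref{prop:degenerate} removes it. If $P\neq0$ and $t_c=\infty$, the original formula \eqref{eq:closed} reads $0/0$, while \eqref{eq:uniform} still holds.
\end{remark}

\subsection{Solution by Splitting}\label{sec:split}
The flow multiplies $p_i$ by an exponential and divides $q_i$ by the same exponential. When $\beta=1$, all neurons share it. With $A:=\gamma^2\rho^2\sum_jp_j^2$ and $B:=\gamma^2\rho^2\sum_jq_j^2$, its square is
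\[
\alpha=\exp\int_0^t4(m+B-A).
\]
This looks circular, because $A=a\alpha$ and $B=b/\alpha$. The way out is to give $A$ and $B$ an exponential each:
\begin{equation}\label{eq:ND}
N(t):=\exp\int_0^t(4B+2m),\qquad D(t):=\exp\int_0^t(4A-2m).
\end{equation}
Then $\alpha=N/D$. The only nonlinear terms in $\dot N$ and $\dot D$ are $BN$ and $AD$, and in both the denominator cancels:
\[
BN=bD,\qquad AD=aN.
\]
So $(N,D)$ evolves linearly. This explains the constants of the theorem: the eigenvalues of the system are $\pm2/t_c$, and its eigenvectors are $(\alpha_\pm,\pm1)$.

The product $ND$ has a meaning too. We have $\dot A=-2krA$, $\dot B=2krB$ and $kr=2(A-B-m)$ (see Appendix~\ref{app:main}), so $\dot r=-4(A+B)r$. Comparison with \eqref{eq:ND} gives the loss curve
\[
L(t)=\frac{L(0)}{N(t)^2D(t)^2},
\]
where $N$ and $D$ are given explicitly in \eqref{eq:NDexplicit}.

\subsection{What makes the proof simpler?}
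Table~\ref{tab:compare} lists the steps of the two proofs. In Part~1, we keep the original chain-rule step and drop the conservation laws that precede it. In Part~2, the method is different and does not use Part~1. It never divides by a coordinate of $x$ or by $p_i(0)$, and it takes no logarithm. Zero coordinates and initializations at an equilibrium therefore need no discussion.

One could instead shorten the original proof by deriving the Riccati equation $\dot\alpha=4(b+m\alpha-a\alpha^2)$ and applying the classical linearization. That route builds a candidate ratio, checks that its denominator does not vanish, verifies the equation, and identifies the candidate with $\alpha$ by uniqueness. Definition~\eqref{eq:ND} avoids these steps, because $N$ and $D$ are positive and have ratio $\alpha$ by construction.

\begin{table}[ht]
\centering\small
\caption{Steps of the two proofs.}\label{tab:compare}
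\begin{tabular}{p{0.2\linewidth}p{0.39\linewidth}p{0.31\linewidth}}
\toprule
step & \citet{xu} & this paper\\
\midrule
$p_iq_i$ is constant & derive conservation laws in $(u,w)$ and combine them & visible in \eqref{eq:exp}\\[2pt]
closing the system for $\beta=1$ & specialize Part~1, then eliminate all coordinates but one & $AD=aN$ and $BN=bD$\\[2pt]
solving it & separate variables, substitute, use partial fractions, invert & two eigenvectors\\[2pt]
$P=0$ & solve a second equation & the same linear system\\[2pt]
$P\neq0$, $t_c=\infty$ & formula undefined & the same linear system\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
The theorem of Xu and Ziyin follows from one pair of exponential identities. The chain rule gives the reduction to one dimension, and splitting the exponential gives the closed form. The splitting works because, for $\beta=1$, the residual is a linear combination of $\alpha$, $1$ and $1/\alpha$. It gives no closed form for other exponents, and, like the theorem, it needs the inputs to lie on a line.

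\appendix
\section{Theoretical Details}\label{app:theory}
\subsection{Proof of Proposition~\ref{prop:data}}
\begin{proof}
By homogeneity, $f(\tilde x)=\sigma^\beta f(x)/\sqrt\mu$. Hence $\tilde L=f(x)^2-2yf(x)+\E[\tilde y^2]=L+\E[\tilde y^2]-y^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
By definition,
\begin{equation}\label{eq:coords}
p_i+q_i=\sqrt{\eta_u}\,z_i/\rho,\qquad p_i-q_i=\sqrt{\beta\eta_w}\,u_i,
\end{equation}
and the flow is
\[
\dot u_i=-2\gamma\eta_u\,r z_i^{\beta},\qquad \dot w_i=-2\gamma\beta\eta_w\,r u_iz_i^{\beta-1}x.
\]
Since $w_i$ moves parallel to $x$, we have $w_i(t)-w_i(0)=(z_i(t)-z_i(0))\,x/\rho^2$. With \eqref{eq:coords}, this is \eqref{eq:weights}.

Put
\[
g_i:=-2\gamma\rho\sqrt{\beta\eta_u\eta_w}\;rz_i^{\beta-1}=-kr\,(p_i+q_i)^{\beta-1}.
\]
By \eqref{eq:coords}, the flow gives $\dot p_i+\dot q_i=g_i(p_i-q_i)$ and $\dot p_i-\dot q_i=g_i(p_i+q_i)$. Thus $\dot p_i=g_ip_i$ and $\dot q_i=-g_iq_i$, that is,
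\begin{equation}\label{eq:exp}
p_i(t)=p_i(0)\,e^{\int_0^tg_i},\qquad q_i(t)=q_i(0)\,e^{-\int_0^tg_i}.
\end{equation}

\emph{Part 1.} By \eqref{eq:exp}, $p_i$ never vanishes and $q_i=c_i/p_i$. If $\beta\ne1$, then $z_i$ never vanishes either. For an integer $\beta\geq2$, this is because $\dot z_i$ is a continuous function times $z_i$; for other $\beta$, it is part of the setting. Hence $p_i(t)$ stays in $I_i$. There $F_i'$ is continuous and nonzero, so $F_i$ has a $C^1$ inverse. Now
\[
\dot\Delta_i=\frac{g_ip_i}{p_i(p_i+q_i)^{\beta-1}}=-kr.
\]
The right side does not depend on $i$, which gives \eqref{eq:slave}. Writing $r=\gamma\sum_ju_jz_j^\beta-y$ in the coordinates \eqref{eq:coords} gives \eqref{eq:ode}. Its right side is $C^1$ in $\Delta_i$, so the solution is unique.

\emph{Part 2.} Let $\beta=1$, $A:=\gamma^2\rho^2\sum_jp_j^2$ and $B:=\gamma^2\rho^2\sum_jq_j^2$. By \eqref{eq:coords}, every $g_i$ equals $-kr=2(m+B-A)$. Set
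\[
N:=\exp\int_0^t(4B+2m),\qquad D:=\exp\int_0^t(4A-2m),\qquad \alpha:=N/D.
\]
Then \eqref{eq:exp} reads $p_i=p_i(0)\alpha^{1/2}$ and $q_i=q_i(0)\alpha^{-1/2}$. Squaring and summing gives $AD=aN$ and $BN=bD$. Therefore
\[
\frac{d}{dt}\begin{pmatrix}N\\D\end{pmatrix}
=\begin{pmatrix}4BN+2mN\\4AD-2mD\end{pmatrix}
=2M\begin{pmatrix}N\\D\end{pmatrix},\qquad
M:=\begin{pmatrix}m&2b\\2a&-m\end{pmatrix},
\]
with $N(0)=D(0)=1$. Since $M^2=t_c^{-2}I$, we have $e^{2tM}=\cosh(2t/t_c)\,(I+\tau M)$, also when $t_c=\infty$. Thus
\begin{equation}\label{eq:NDexplicit}
\begin{pmatrix}N\\D\end{pmatrix}=\cosh(2t/t_c)\begin{pmatrix}1+(2b+m)\tau\\1+(2a-m)\tau\end{pmatrix},
\end{equation}
which proves \eqref{eq:uniform}.

Finally, let $P\neq0$ and $t_c<\infty$, so that $\alpha_\pm\geq0$ and $\alpha_++\alpha_->0$. The identities $2a\alpha_\pm=t_c^{-1}\pm m$ and $(t_c^{-1}\mp m)\alpha_\pm=2b$ say that $v_\pm:=(\alpha_\pm,\pm1)^\top$ satisfy $Mv_\pm=\pm t_c^{-1}v_\pm$. Because
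\[
(\alpha_++\alpha_-)(1,1)^\top=(1+\alpha_-)v_++(1-\alpha_+)v_-,
\]
the vector $(N,D)^\top=e^{2tM}(1,1)^\top$ is a positive multiple of $v_++\xi v_-=(\alpha_++\xi\alpha_-,\,1-\xi)^\top$. This proves \eqref{eq:closed}.
\end{proof}

The reduction to one dimension also holds for the neurons at which $F_i$ is undefined.

\begin{proposition}\label{prop:degenerate}
Let $S(t):=-k\int_0^tr$. For every initialization, each pair $(p_i,q_i)$ is a $C^1$ function of $S$ that is determined by $(p_i(0),q_i(0))$ and $\beta$. Hence $\dot S=-kr$, $S(0)=0$, is a closed scalar equation.
\end{proposition}
\begin{proof}
If neuron $i$ satisfies the hypothesis of Part~1, the proof above gives $p_i=F_i^{-1}(F_i(p_i(0))+S)$ and $q_i=c_i/p_i$. If $\beta\ge2$ is an integer and $z_i(0)=0$, then $z_i\equiv0$, so $g_i\equiv0$ and the neuron is stationary. It is also stationary if $p_i(0)=q_i(0)=0$, by \eqref{eq:exp}. The remaining case is $p_i(0)=0\neq q_i(0)$. Then $p_i\equiv0$, $q_i$ keeps its sign, and $\dot q_i=krq_i^\beta$. So $q_i=G^{-1}(G(q_i(0))-S)$, where $G$ is an antiderivative of $s^{-\beta}$ on the component of $\mathbb R\setminus\{0\}$ that contains $q_i(0)$.
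\end{proof}

\subsection{Misprints in the Original Statement}\label{app:misprints}
Theorem~\ref{thm:main} corrects the printed statement of \citet{xu} in four places.
\begin{enumerate}
\item The printed definition of $\rho$ has a factor $1/d_0$ under the square root. The original proof that $p_iq_i$ is constant uses $\rho=\|x\|$, as we do. The two agree when $d_0=1$.
\item The printed formula for $w_{ij}(t)$ omits $-p_i(0)-q_i(0)$, and so fails in general at $t=0$.
\item The initial condition is printed as $F_i(p_i(t))$ instead of $F_i(p_i(0))$.
\item The printed $\alpha_-$ is the negative of ours. That sign fits the last equation of the original proof, which is equivalent to \eqref{eq:closed}, but it does not fit the solution displayed in the theorem. For example, take $y=0$ and distinct $P,Q>0$. The printed formulas then give $\alpha(t)=\sqrt{Q/P}\neq1$ for all $t>0$, although $\alpha$ is continuous and $\alpha(0)=1$. Our sign gives $\alpha_+\alpha_-=Q/P$, as stated in the text that follows the original theorem.
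\end{enumerate}
In Proposition~\ref{prop:data}, we have written the moments for general $\beta$. Those in the original proposition correspond to $\beta=1$.

\end{document}
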